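# Weyl Group Criteria for Controllability of Bilinear Systems with Drift and Cartan Controls on Split Simply Laced Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a noncompact Lie group, the Lie algebra rank condition does not decide controllability of a bilinear system with drift. We study such systems on the split real simple groups of types $A$, $D$ and $E$ of rank at least two. The drift is arbitrary, and the control vector fields are assumed to generate a Lie algebra containing a split Cartan subalgebra. Representing signed root vectors by permutations, we associate with the system one finite digraph for each fundamental weight. In types $A$, $D$, $E_6$ and $E_7$, the system is controllable if and only if all these digraphs are strongly connected. The same holds in type $E_8$ outside one explicit family of sign patterns, whose controllability we leave open. In all these types, we classify the patterns that satisfy the rank condition but fail the digraph test. They come from minuscule representations, from extended Dynkin diagrams, or from three sporadic configurations of ten roots, one of which is the Petersen graph in $E_6$.

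**Key words.** Bilinear systems, controllability, Weyl groups, signed graphs, Lie semigroups, total positivity

## 1. Introduction

A bilinear system on a connected Lie group that has no drift, or that evolves on a compact group, is controllable exactly when it satisfies the Lie algebra rank condition (LARC). With drift on a noncompact semisimple group, the LARC yields only accessibility. Sufficient conditions for controllability were obtained by Jurdjevic and Kupka [10] and refined in [7, 8]. On $\mathrm{SL}(n,\mathbb R)$ with a diagonal input, they require two opposite corner entries of the drift to have a negative product. In the other direction, invariant orthants obstruct controllability [16]. Semigroup theory describes the general obstruction through invariant subsets of flag manifolds or invariant cones [4, 17, 18], but does not supply a finite test for their existence.

Cheng, Zhang and Li [5] proposed to replace the LARC by combinatorics. For systems governed by standard basis elements of $\mathfrak{so}(n)$, they characterized controllability by permutation cycles and by graph connectivity. They conjectured that, on a semisimple group, driftless controllability is detected by a cycle of maximal length in a product of copies of the Weyl group, one for each dimension of the Cartan subalgebra. Wang et al. [22] brought drift into the graph method. On $\mathrm{SL}(n,\mathbb R)$, their conditions for systems with drift concern accessibility.

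In this paper, we show that a criterion of the kind envisaged in [5] can decide controllability where the LARC cannot. We work on split simply laced groups, allow an arbitrary drift, and assume that the controls generate a split Cartan subalgebra. Signed root vectors act as permutations on a double cover of the Weyl orbit of each fundamental weight. The criterion asks that each of the resulting digraphs have a closed walk through all its vertices. It is always sufficient, and it is necessary except possibly for one family of patterns in $E_8$ (Theorem 3.6). We also list all the ways in which it can fail when the LARC holds. For $\mathrm{SL}(n,\mathbb R)$, the result reduces to a test on the permutation cycles of the drift matrix (Corollary 5.4). With the same $E_8$ exception, it also determines which sign patterns of the drift allow controllability by a single generic Cartan input (Corollary 5.5).

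Several ingredients have antecedents. Our sufficiency proof follows the strategy of dos Santos and San Martin [6], who rule out proper semigroups by topological constraints on invariant control sets. The obstructions extend Lusztig's total positivity [14]. In type $A$, they are the cooperative, competitive and cyclic sign patterns of $k$-positive systems [23]; see also [13]. The affine obstruction is related to level-zero representations [12], although our proof uses no canonical bases. The cone in Section 5.2 is modeled on the canonical basis of the adjoint representation [15]. The twisted cycles of Section 4.2 and their commutation relation are familiar from Weyl group theory [1, 3]. Ten-root diagrams such as our sporadic ones occur in the study of real line arrangements [19, 20].

Section 2 collects the background. Section 3 introduces the permutation method, states the main theorem and proves sufficiency. Section 4 classifies the patterns that fail the test, and Section 5 proves necessity. Two short tables of weights are given in the appendix.

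## 2. Preliminaries

Throughout, $\mathfrak g$ is a split real simple Lie algebra of type $A_r$ ($r\ge2$), $D_r$ ($r\ge4$) or $E_r$ ($r=6,7,8$). We let $G$ be the corresponding simply connected Chevalley group over $\mathbb R$, for example $\mathrm{SL}(r+1,\mathbb R)$. We fix a split Cartan subalgebra $\mathfrak h$ and put $T=\exp\mathfrak h$.

### 2.1. The Rank Condition and Semigroups

We consider the system

$$\dot X(t)=\Big(A+\sum_{i=1}^d u_i(t)B_i\Big)X(t),\qquad X(0)=I,\tag{2.1}$$

where $A,B_i\in\mathfrak g$ and the inputs $u_i(t)\in\mathbb R$ are piecewise constant and unrestricted. For $F\subseteq\mathfrak g$, let $S(F)$ be the semigroup generated by $\exp(tY)$ with $Y\in F$ and $t\ge0$. Put

$$L(F)=\{Y\in\mathfrak g:\exp(tY)\in\overline{S(F)}\text{ for all }t\ge0\}.$$

The system is *controllable* if $S(\{A+\sum u_iB_i:u\in\mathbb R^d\})=G$.

**Theorem 2.1.** *Let $F\subseteq\mathfrak g$.*

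1. *$S(F)$ has nonempty interior if and only if $\mathrm{Lie}(F)=\mathfrak g$. In that case, $S(F)=G$ if and only if $S(F)$ is dense.*
2. *$L(F)$ is a closed convex cone. The set $L(F)\cap-L(F)$ is a Lie subalgebra, and $\exp(\mathrm{ad}\,Y)$ preserves $L(F)$ for every $Y$ in it.*
3. *If $F$ is finite and $S(F)=G$, the same holds for all sufficiently small perturbations of $F$.*

*Proof.* See [9, 10], and [21] for (3). ∎

An *invariant control set* of a semigroup $S$ is a nonempty set $C$ with $\overline{Sx}=C$ for all $x\in C$.

**Theorem 2.2** (San Martin, Tonelli). *Let $S\ne G$ be a subsemigroup with nonempty interior. Then $S$ has a unique invariant control set on each flag manifold of $G$. On some flag manifold other than a point, this set lies in a translate of the open Bruhat cell.*

*Proof.* See [17, 18]. ∎

### 2.2. Basics of Roots, Weights and Alcoves

We follow the numbering of [2]. Let $\Phi$ be the root system, normalized by $(\alpha,\alpha)=2$, with root lattice $Q$, Weyl group $W$ and reflections $s_\alpha$. The simple roots are $\alpha_1,\dots,\alpha_r$, and $\alpha_0$ is the negative of the highest root. We write $s_i=s_{\alpha_i}$.

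Fix a Chevalley basis with $[e_\alpha,e_{-\alpha}]=h_\alpha$, and let $\mathcal B=\{\pm e_\alpha:\alpha\in\Phi\}$. For $e=\pm e_\alpha$, put $\alpha(e)=\alpha$ and $e^*=\pm e_{-\alpha}$, with the same sign. Root vectors commute when their roots have nonnegative inner product.

Let $V_k$ be the real irreducible module with fundamental highest weight $\omega_k$. The weights in $W\omega_k$ are called *extremal*, and their weight spaces are lines. The module is *minuscule* if it has no other weights. Let $v\neq0$ have extremal weight $\mu$, and let $\alpha=\alpha(e)$. If $(\mu,\alpha)\ge0$, then $ev=0$. If $(\mu,\alpha)=-m\le0$, then $v$ is a lowest vector of an $(m+1)$-dimensional module for $\langle e,h_\alpha,e^*\rangle$, and $e^mv$ has weight $s_\alpha\mu$.

Put $a_i(z)=(\alpha_i,z)$ for $i\geq1$ and $a_0(z)=(\alpha_0,z)+1$. The reflections $\hat s_i(z)=z-a_i(z)\alpha_i$ are Coxeter generators of the affine Weyl group $W\ltimes Q$. Given indices $i_1,i_2,\dots$ and a point $z$, set $\gamma_j=s_{i_1}\cdots s_{i_{j-1}}\alpha_{i_j}$ and $z_j=\hat s_{i_1}\cdots\hat s_{i_j}z$. Then

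$$z_j=z_{j-1}-a_{i_j}(z)\gamma_j.\tag{2.2}$$

If all $a_i(z)>0$, then $z_{j-1}$ and $z_j$ lie in adjacent alcoves. Hence, for every root $\gamma$,

$$\lfloor(\gamma,z_j)\rfloor-\lfloor(\gamma,z_{j-1})\rfloor=\begin{cases}\pm1,&\gamma=\pm\gamma_j,\\0,&\text{otherwise.}\end{cases}\tag{2.3}$$

## 3. The Permutation Method for Systems with Drift

### 3.1. Reduction to Sign Patterns

A *pattern* is a subset $\Gamma\subseteq\mathcal B$, and $\Sigma=\{\alpha(e):e\in\Gamma\}$ denotes its set of roots. We call $\Gamma$ *generating* if the nonnegative integer combinations of $\Sigma$ fill $Q$. We call it *coherent* if no $e\in\Gamma$ has $-e\in\Gamma$ or $-e^*\in\Gamma$.

The *pattern of the system* (2.1) consists of the vectors $\mathrm{sign}(c)e_\alpha$, where $c$ runs over the nonzero coefficients of $e_\alpha$ in $A,\pm B_1,\dots,\pm B_d$. Our assumption on the controls is

$$\mathfrak h\subseteq\mathrm{Lie}\{B_1,\dots,B_d\}.\tag{H}$$

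**Lemma 3.1.**

1. *Each of $\mathrm{Lie}(\Gamma)=\mathfrak g$ and $\mathrm{Lie}(\mathfrak h\cup\Gamma)=\mathfrak g$ is equivalent to $\Gamma$ being generating. In that case, the reflections $s_\alpha$, $\alpha\in\Sigma$, generate $W$.*
2. *Under (H), the system (2.1) with pattern $\Gamma$ is controllable if and only if $S(\mathfrak h\cup\Gamma)=G$.*

*Proof.* (1) Every root occurring in $\mathrm{Lie}(\mathfrak h\cup\Gamma)$ is a sum of elements of $\Sigma$. Conversely, if a root $\gamma$ is such a sum, some summand $\alpha$ has $(\gamma,\alpha)>0$. Then either $\gamma=\alpha$, or $\gamma-\alpha=s_\alpha\gamma$ is a root given by a shorter sum. By induction, $e_\gamma\in\mathrm{Lie}(\Gamma)$, and $s_\gamma$ is a product of reflections in $\Sigma$.

(2) By (H), $\mathrm{Lie}\{A,B_1,\dots,B_d\}$ is the sum of $\mathfrak h$ and some root spaces, so it equals $\mathrm{Lie}(\mathfrak h\cup\Gamma)$. The cone $L$ of the system contains $\pm B_i$, and hence $\mathfrak h$. Let $Y\in\{A,\pm B_i\}$. Since $(\beta,\alpha)\le1$ for roots $\beta\ne\alpha$, the elements $\exp(-2t)\exp(t\,\mathrm{ad}\,h_\alpha)Y$ of $L$ converge to the $\alpha$-component of $Y$ as $t\to\infty$. Thus $\Gamma\subseteq L$.

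Conversely, each $A+\sum u_iB_i$ lies in the convex cone spanned by $\mathfrak h\cup\Gamma$. The two semigroups therefore have the same closure, and Theorem 2.1(1) applies. ∎

### 3.2. Mapping Root Vectors to Permutations

Write $[v]$ for the open half-line through $v$. Let $R_k$ be the set of half-lines in the extremal weight spaces of $V_k$. It is a double cover of $W\omega_k$. For $e\in\mathcal B$ with root $\alpha$, and $v$ of extremal weight $\mu$, define

$$\iota_e[v]=\begin{cases}[e^mv],&(\mu,\alpha)=-m\le0,\\ [(e^*)^mv],&(\mu,\alpha)=m\ge0.\end{cases}$$

Then $\iota_e=\iota_{e^*}$ is an involution of $R_k$ that covers $s_\alpha$ and commutes with negation. The definition makes sense in every finite-dimensional irreducible module.

Let $n_e=\exp(e)\exp(-e^*)\exp(e)$ and $x_+=\max(x,0)$. A computation in the symmetric powers of $\mathbb R^2$ gives $\iota_e[v]=[(-1)^{(\mu,\alpha)_+}n_ev]$. Consequently,

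$$\iota_{e_\ell}\cdots\iota_{e_1}[v]=\big[(-1)^{\sum_j(\mu,\gamma_j)_+}\,n_{e_\ell}\cdots n_{e_1}v\big],\qquad\gamma_j=s_{\alpha(e_1)}\cdots s_{\alpha(e_{j-1})}\alpha(e_j).\tag{3.1}$$

**Definition 3.2.** The digraph $\mathcal G_k(\Gamma)$ has vertex set $R_k$. It has an arc from $[v]$ to $\iota_e[v]$ whenever $e\in\Gamma$ and the weight $\mu$ of $v$ satisfies $(\mu,\alpha(e))<0$.

An irreducible module is *balanced* for $\Gamma$ if one can choose a nonzero vector $u_\mu$ of each extremal weight so that every $\iota_e$, $e\in\Gamma$, preserves the family $\{[u_\mu]\}$. We call $\Gamma$ *$k$-balanced* if $V_k$ is balanced for it.

A $k$-balanced pattern is coherent. Indeed, $\iota_{-e}=-\iota_e$ on weights with $(\mu,\alpha(e))=\pm1$, and $W\omega_k$ contains such weights. Balance is unaffected by conjugation with the elements $n_e$. It is also unaffected by the automorphisms $e_\alpha\mapsto\chi(\alpha)e_\alpha$, where $\chi:Q\to\{\pm1\}$ is a character.

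**Example 3.3.** For $\mathrm{SL}(n,\mathbb R)$, we have $V_k=\Lambda^k\mathbb R^n$, and $R_k$ consists of the $k$-tuples of distinct indices up to even permutations. The arcs of the matrix unit $E_{ij}$ replace $j$ by $i$ when $j$ is present and $i$ is absent. The arcs of $-E_{ij}$ also reverse the sign. Let $n=4$, and let the controls span the traceless diagonal matrices.

First take $A=E_{21}+E_{32}+E_{13}+E_{42}+cE_{14}$. The LARC holds for every $c\ne0$. For $c>0$, the positive orthant is invariant and $\mathcal G_1$ is disconnected. For $c<0$, all three digraphs are strongly connected, and Theorem 3.6 will show that the system is controllable.

Next take $A=E_{21}+E_{32}+E_{43}-E_{14}$. Now $\mathcal G_1$ and $\mathcal G_3$ are strongly connected, but the increasing pairs form a closed subset of $\mathcal G_2$. All $2\times2$ minors of $X(t)$ remain nonnegative, so the system is not controllable.

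**Lemma 3.4.** *All the digraphs $\mathcal G_1(\Gamma),\dots,\mathcal G_r(\Gamma)$ are strongly connected if and only if $\Gamma$ is generating and is $k$-balanced for no $k$. Moreover, if $\Gamma$ is generating, the projection of $\mathcal G_k(\Gamma)$ to $W\omega_k$ is strongly connected.*

*Proof.* (Necessity): Paths in both directions between $\omega_k$ and $s_k\omega_k=\omega_k-\alpha_k$ express $\pm\alpha_k$ as sums of elements of $\Sigma$. Thus $\Gamma$ is generating. A balanced family would be a proper subset of $R_k$ that no arc leaves.

(Sufficiency): Since $\Gamma$ is generating, there are $c_e>0$ with $\sum_{e\in\Gamma}c_e\alpha(e)=0$. In the projected digraph, give the arc of $e$ leaving $\mu$ the flow $c_e|(\mu,\alpha(e))|$. The net outflow at $\mu$ is $-\sum_e c_e(\mu,\alpha(e))=0$, so every arc lies on a directed cycle. The projected digraph is connected by Lemma 3.1(1), and hence strongly connected.

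The set reachable from any vertex of $\mathcal G_k(\Gamma)$ therefore meets every fiber. If it contains a whole fiber, it is all of $R_k$. Otherwise, it is a balanced family. ∎

### 3.3. Controllability Characterization in Terms of Strong Connectivity

In type $E_r$, let $\Psi_r$ consist of the simple roots and the highest roots of the Dynkin subdiagrams listed below. Each $\Psi_r$ has ten elements. The last column describes the graph that joins its nonorthogonal pairs.

| Type | Subdiagrams | Graph of $\Psi_r$ |
|---|---|---|
| $E_6$ | $E_6$, $A_5$, and both $D_5$ | Petersen graph |
| $E_7$ | $E_7$, $E_6$, $D_6$ | $K_4$ with every edge subdivided |
| $E_8$ | $E_8$, $E_7$ | octagon with pendant edges at two opposite vertices |

**Definition 3.5.** A generating pattern $\Gamma$ is

- *minuscule* if some minuscule $V_k$ has a weight basis in which all elements of $\Gamma$ are nonnegative matrices, that is, if $\Gamma$ is $k$-balanced for such a $k$;
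- *affine* if it is coherent and $\Sigma\subseteq\pm w\{\alpha_0,\dots,\alpha_r\}$ for some $w\in W$;
- *sporadic* if the type is $E_r$, $\Sigma\subseteq\pm w\Psi_r$ for some $w\in W$, and $\Gamma$ is $2$-balanced but not affine.

**Theorem 3.6.** *Let the system (2.1) satisfy (H) and have pattern $\Gamma$. Consider the following statements.*

1. *The system is controllable on $G$.*
2. *$S(\Gamma)=G$.*
3. *The digraphs $\mathcal G_1(\Gamma),\dots,\mathcal G_r(\Gamma)$ are strongly connected.*
4. *$\Gamma$ is generating, and is neither minuscule, affine nor sporadic.*

*Then $(4)\Leftrightarrow(3)\Rightarrow(2)\Rightarrow(1)$. All four statements are equivalent, except possibly when $\Gamma$ is sporadic of type $E_8$.*

*Proof of $(3)\Rightarrow(2)\Rightarrow(1)$.* The second implication follows from Lemma 3.1(2). Assume (3), so that $S(\Gamma)$ has nonempty interior, and suppose that $S(\Gamma)\ne G$.

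Take the invariant control set that Theorem 2.2 places in an open cell. It is $T$-invariant, because it is unique and $T$ normalizes $S(\Gamma)$. For some $k$, the flag manifold projects onto the orbit of the highest weight line in $\mathbb P(V_k)$, and the open cell projects into the complement of a hyperplane $\ker\varphi$. We obtain a compact subset $C$ of this orbit that avoids $\ker\varphi$ and is invariant under $T$ and $S(\Gamma)$.

Taking a limit along a regular one-parameter subgroup of $T$ shows that $C$ contains an extremal weight line. Suppose that $C$ contains the line of a vector $v$ of weight $\mu$, and that $e\in\Gamma$ has $(\mu,\alpha(e))=-m<0$. Then $C$ contains the lines of $\exp(te)v$ for $t\ge0$, and their limit, the line of $e^mv$. The polynomial $\varphi(\exp(te)v)$ thus has degree $m$ and no zero in $[0,\infty)$. Hence $\varphi(v)$ and $\varphi(e^mv)$ have the same sign.

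By Lemma 3.4, $C$ contains every extremal weight line. Choosing $u_\mu$ with $\varphi(u_\mu)>0$ now shows that $\Gamma$ is $k$-balanced, which contradicts (3). ∎

The remaining implications are proved in the next two sections.

**Remark 3.7.** Statement (3) uses $r=\dim\mathfrak h$ permutation actions, as the conjecture in [5, Section 4.1] anticipates. The particular map suggested there for $\mathfrak{sl}(3,\mathbb C)$ has to be changed. It sends $\{E_{13},E_{31}\}$ to a pair of $3$-cycles, although these matrices generate only $\mathfrak{sl}(2,\mathbb C)$.

## 4. Classification of Balanced Patterns

### 4.1. Extended Dynkin Diagrams

Color the nodes $1,\dots,r$ of the Dynkin diagram with two colors so that adjacent nodes differ.

**Lemma 4.1.** *Let $e_i\in\mathcal B$ have root $\alpha_i$, for $0\le i\le r$. The indices $k$ for which $\{e_0,\dots,e_r\}$ is $k$-balanced form one color class, and replacing $e_0$ by $-e_0$ gives the other. The module with highest weight $\sum c_k\omega_k$ is balanced whenever $c_k$ is even for all $k$ outside the balanced class.*

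*Proof.* The $n_{e_i}$ satisfy the braid relations, and the two sides of a braid relation produce the same set of roots $\gamma_j$ in (3.1). Hence the involutions $\iota_{e_i}$ define an action of $W\ltimes Q$ on each $R_k$.

The stabilizer of $\omega_k$ is generated by the translations $t_\beta$, $\beta\in Q$, and the $s_j$ with $1\le j\le r$, $j\ne k$. It acts on the fiber over $\omega_k$ by a sign character $\chi_k$, and $k$-balance means that $\chi_k=1$. An affine reflection whose linear part fixes $\omega_k$ acts trivially on that fiber, since it is conjugate to some $\hat s_i$. For $j\ne k$, this applies to $s_j$ and to two reflections whose product is $t_{\alpha_j}$. Therefore $k$-balance is equivalent to $\eta_k=1$, where $\eta_k=\chi_k(t_{\alpha_k})$.

Fix a word for $t_{\alpha_k}$, with roots $\gamma_1,\dots,\gamma_\ell$ as in (3.1). The corresponding product of the $n_{e_i}$ centralizes $\mathfrak h$. So $t_{\alpha_k}$ acts over any extremal weight $\mu$ by the sign

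$$F(\mu)=\chi(\mu)(-1)^{\sum_p(\mu,\gamma_p)_+},$$

where $\chi$ is a character of the weight lattice.

Let $j$ be adjacent to $k$, and consider the identity

$$\omega_j+s_j\omega_j=\sum_{i\text{ adjacent to }j}\omega_i.$$

For a root $\gamma\ne\pm\alpha_j$, the inner products of $\gamma$ with these weights are all nonnegative or all nonpositive. Applying $(\,\cdot\,,\gamma)_+$ to each term therefore preserves the identity. For $\gamma=\pm\alpha_j$, the two sides differ by $1$. By (2.3) and $(\alpha_j,\alpha_k)=-1$, an odd number of the $\gamma_p$ equal $\pm\alpha_j$. Thus

$$F(\omega_j)F(s_j\omega_j)=-\prod_{i\text{ adjacent to }j}F(\omega_i).$$

Here $F(\omega_i)=1$ for $i\ne k$, $F(\omega_k)=\eta_k$, and $F(s_j\omega_j)=\chi_j(t_{\alpha_k+\alpha_j})=\eta_j$. We conclude that $\eta_j=-\eta_k$.

By (2.2) with $z=0$, the roots $\gamma_p$ at the occurrences of the letter $0$ sum to $\alpha_k$. Replacing $e_0$ by $-e_0$ therefore multiplies $\eta_k$ by $(-1)^{(\omega_k,\alpha_k)}=-1$.

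Finally, the extremal vectors for the highest weight $\sum c_k\omega_k$ can be realized as $\bigotimes_kv_k^{\otimes c_k}$, where $v_k$ has weight $w\omega_k$ for a common $w$. By (3.1), $\iota_e$ acts on them factor by factor. Take $v_k$ from a balanced family when one exists. For the other indices, $c_k$ is even and the sign of $v_k$ is immaterial. ∎

**Lemma 4.2.** *In type $E_r$, there is a $2$-balanced pattern with $\Sigma=\pm\Psi_r$.*

*Proof.* By Lemma 4.1, the simple root vectors admit a balanced family $\{u_\mu\}$ in $V_2$. Let $\Delta$ be one of the subdiagrams defining $\Psi_r$, with Weyl group $W_\Delta$, subalgebra $\mathfrak g_\Delta$ and highest root $\theta_\Delta$.

Each $W_\Delta$-orbit in $W\omega_2$ gives the extremal weights of an irreducible $\mathfrak g_\Delta$-submodule. By Table 2, the highest weights of all these submodules have even coefficients outside one color class of $\Delta$. Lemma 4.1 then gives a sign for $e=\pm e_{-\theta_\Delta}$ such that all these submodules are balanced for $e$ together with the simple root vectors of $\Delta$.

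On each orbit, the simple root vectors already determine a balanced family up to a common sign. Hence $\iota_e$ preserves $\{[u_\mu]\}$. Collect these vectors $e$ and the simple root vectors, and close the set under $e\mapsto e^*$. ∎

### 4.2. Twisted Cycles

The *graph of $\Sigma$* has the pairs $\pm\alpha$, $\alpha\in\Sigma$, as vertices, and joins nonorthogonal pairs. After choosing a representative of each pair, call an edge *acute* if its inner product is $+1$. The parity of the number of acute edges on a cycle does not depend on this choice. A *twisted cycle* is a chordless cycle for which this number is odd.

The representatives of any other chordless cycle can be chosen with all consecutive inner products equal to $-1$, and then their sum is zero. For a twisted cycle of length $m\ge3$, comparing Gram matrices shows that they can be written as

$$\delta_i=\varepsilon_i-\varepsilon_{i+1},\qquad\varepsilon_{i+m}=-\varepsilon_i,$$

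with an orthonormal *frame* $\varepsilon_1,\dots,\varepsilon_m$. All $\pm\varepsilon_i\pm\varepsilon_j$ with $1\le i<j\le m$ are then roots, and $W$ contains all permutations of the frame. The *shift* $\varepsilon_i\mapsto\varepsilon_{i+1}$ preserves the cycle.

**Lemma 4.3.** *If $\Gamma$ is generating and the graph of $\Sigma$ has no twisted cycle, then $\Sigma\subseteq\pm w\{\alpha_0,\dots,\alpha_r\}$ for some $w\in W$.*

*Proof.* A shortest cycle with an odd number of acute edges would be chordless, so there is no such cycle. We can therefore choose representatives with no acute edge. They span $Q$, and their Gram matrix is an indecomposable positive semidefinite Cartan matrix. It is of finite or affine type [11, Chapter 4]. In the finite case, the representatives form a base of $\Phi$. In the affine case, deleting a node with coefficient $1$ in the null vector leaves a base of $\Phi$, and the deleted root is its lowest root. ∎

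Call a list of nonnegative numbers *forbidden* if, in decreasing order, it has two consecutive entries whose difference is an odd integer, with an even number of entries after that drop. For instance, $(1,0,0)$ and $(1,1,0,0)$ are forbidden.

**Lemma 4.4.** *Suppose that $\Gamma$ is $k$-balanced and has a twisted cycle with frame $\varepsilon_1,\dots,\varepsilon_m$. Then no $\mu\in W\omega_k$ has a forbidden list $(|(\mu,\varepsilon_1)|,\dots,|(\mu,\varepsilon_m)|)$.*

*Proof.* Write $\mu_i=(\mu,\varepsilon_i)$, and let $\iota_i$ be the involution given by an element of $\Gamma$ with root $\pm\delta_i$. By (3.1), $\pi=\iota_{m-2}\cdots\iota_1$ equals $nD$. Here $n$ is a product of elements $n_e$, and $D$ acts over $\mu$ by the sign $(-1)^{P(\mu)}$, with

$$P(\mu)=\sum_{j=2}^{m-1}(\mu_1-\mu_j)_+.$$

Hence $\pi^{-1}\iota_{m-1}\pi=D\iota_fD$, where $f\in\mathcal B$ has root $\varepsilon_1-\varepsilon_m$. This root is orthogonal to $\delta_m=\varepsilon_1+\varepsilon_m$, so $\iota_f$ commutes with $\iota_m$.

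It follows that $(D\iota_fD\iota_m)^2$ acts over $\mu$ by $(-1)^N$, where $N$ is the sum of $P$ over four weights. These weights have first coordinates $\pm\mu_1,\pm\mu_m$, and their coordinates $2,\dots,m-1$ are those of $\mu$. Balance forces $N$ to be even.

We have $(a-b)_++(-a-b)_+=\max(|a|,|b|)-b$, which is an integer for the coordinates at hand. Therefore

$$N\equiv\sum_{j=2}^{m-1}\Big(\max(|\mu_1|,|\mu_j|)-\max(|\mu_m|,|\mu_j|)\Big)\pmod2.$$

Let $b_1\ge\dots\ge b_m$ be the list of $\mu$. After a permutation, we may assume that $|\mu_1|=b_i$ and $|\mu_m|=b_{i+1}$. Then $N\equiv(m-i-1)(b_i-b_{i+1})$. So $b_i-b_{i+1}$ is even whenever $m-i$ is even. ∎

### 4.3. The Three Families

**Theorem 4.5.** *A generating pattern is $k$-balanced for some $k$ if and only if it is minuscule, affine or sporadic.*

*Proof.* (Sufficiency): This holds by definition for minuscule and sporadic patterns, and by Lemma 4.1 for affine ones.

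(Necessity): Let $\Gamma$ be generating and $k$-balanced, hence coherent. We may assume that $V_k$ is not minuscule, which excludes type $A$, and that $\Gamma$ is not affine. By Lemma 4.3, there is a twisted cycle. For any such cycle, $2\varepsilon_1=\delta_1+\dots+\delta_m$ is a vector of $Q$ of squared length $4$. Let $\xi_1,\xi_2,\dots$ be the orthonormal coordinate vectors used in the plates of [2].

We will use the following observation twice.

$(\ast)$ *If $m\ge4$ and $\Sigma$ contains a root $\pm\varepsilon_a\pm\varepsilon_b$ outside the cycle, then there is a twisted cycle of length $3$ or $4$.*

Indeed, if $a$ and $b$ are not consecutive modulo $m$, this root and the two cycle roots involving $\varepsilon_a$ form a twisted triangle. Otherwise, after a shift, the root is $\pm(\varepsilon_2+\varepsilon_3)$. It then forms a twisted $4$-cycle with $\delta_1,\delta_2,\delta_3$.

*Type $D_r$.* Here $2\le k\le r-2$, and $W\omega_k$ consists of all vectors with $k$ entries $\pm1$ and $r-k$ zeros.

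Suppose first that $2\varepsilon_1$ has four entries $\pm1$. Exactly six roots have inner product $2$ with it, and they are supported on these four coordinates. They include the $\varepsilon_1\pm\varepsilon_j$. Hence $m\le4$, and the six roots can be written as $\varepsilon_1\pm\varepsilon_j'$ for $j=2,3,4$, where $\varepsilon_1,\varepsilon_2',\varepsilon_3',\varepsilon_4'$ is an orthonormal extension of the frame. Complete the root $\varepsilon_1+\varepsilon_4'$ to an element of $W\omega_k$ by $k-2$ entries $1$ outside the four coordinates. Its list is $(1,0,0)$ or $(1,0,0,1)$, contrary to Lemma 4.4.

Thus the frame consists of vectors $\pm\xi_a$. Suppose that $m<r$, and let $q$ be the least even integer with $q\ge\max(2,m-k)$. Then $q\le\min(m-1,r-k)$. So some element of $W\omega_k$ has a list with exactly $q$ zeros and at least one $1$, which is forbidden.

Every twisted cycle therefore has length $r$ and a frame of signed coordinate vectors. This rules out both cycles in $(\ast)$: the triangle is too short, and the $4$-cycle has two roots with the same support. Hence $\Sigma\subseteq\pm\{\delta_1,\dots,\delta_r\}$.

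Realize a half-spin module as $\Lambda^{\mathrm{even}}\mathbb R^r$, and let $c_i$ be exterior multiplication by the $i$th basis vector. The operators $c_ic_{i+1}^{\intercal}$ for $i<r$, and $c_1c_r$, are root vectors for $\delta_1,\dots,\delta_r$. They and their transposes are nonnegative in the monomial basis. The $\delta_i$ form a basis of $Q$, so a character of $Q$ adjusts the signs of the coherent pattern $\Gamma$ to match these operators. Thus $\Gamma$ is minuscule.

*Type $E_r$.* Put $M=5,6,8$ for $r=6,7,8$, respectively. The lattice $Q$ has only one dominant vector of squared length $4$, so we may assume that $\varepsilon_1=\xi_1$. The roots having inner product $2$ with $2\xi_1$ are $\xi_1\pm\xi_j$, $2\le j\le M$. Hence the frame lies in $\{\pm\xi_1,\dots,\pm\xi_M\}$.

Since $W$ permutes $\xi_1,\dots,\xi_M$ arbitrarily, Lemma 4.4 applies to every sublist of length $m$ of the entry of Table 1 for $\omega_k$. For $k\ne2$, that entry has a forbidden sublist of each length from $3$ to $M$. For $k=2$, it has one of each length from $3$ to $M-1$. Thus $k=2$, and every twisted cycle has length $M$.

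Fix such a cycle $C$. By $(\ast)$, every root of $\Sigma$ outside $C$ is of one of two kinds. Either all its frame coordinates are $\pm\frac12$, or the type is $E_7$ and it is one of the two roots $\pm\zeta$ orthogonal to the frame.

Let $\beta$ be of the first kind. It has an odd number of neighbors on $C$, because $\sum_{i=1}^M(\beta,\delta_i)=\pm1$. Suppose that it has at least three. They cut $C$ into arcs, each of which forms a chordless cycle with $\beta$. Counting acute edges shows that one of these cycles is twisted, so its arc has length $M-2$. The other two arcs have length $1$ and give triangles that are not twisted. Then $\beta=\pm\delta_i\pm\delta_{i+1}$, which is impossible.

So $\beta$ has exactly one neighbor $\delta_j$ on $C$. Its projection to the span of the frame is then $\pm p_j$, where

$$p_j=\tfrac12(\varepsilon_{j-M+1}+\dots+\varepsilon_j),\qquad(p_j,\delta_j)=1.$$

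We examine the three types in turn.

- In $E_6$, there is one such pair of roots for each $j$ modulo $5$.
- In $E_8$, we have $\beta=\pm p_j$, and the parity of $j$ is fixed. Since $(p_j,p_{j+2})=1$, these two roots would form a twisted pentagon with $\delta_j,\delta_{j+1},\delta_{j+2}$. So at most $\pm p_j$ and $\pm p_{j+4}$ occur, for one $j$.
- In $E_7$, we have $\beta=\pm(p_j\pm\zeta/2)$, and the parity of $j$ is fixed. The two roots $p_j\pm\zeta/2$ would form a twisted triangle with $\delta_j$. The roots $p_j+\zeta/2$ and $p_{j+2}+\zeta/2$ would form a twisted pentagon as above, and likewise with $-\zeta$. So, for a suitable sign of $\zeta$, the roots outside $C$ are, up to sign, among $p_j+\zeta/2$, $p_{j+2}-\zeta/2$, $p_{j+4}+\zeta/2$ and $\zeta$.

In every case, $\Sigma$ lies in a set of ten pairs of roots, determined by $C$ up to at most one binary choice. All these sets are conjugate under $W$. Indeed, $W$ contains the even sign changes of the frame, and the shift involves a single sign change, so all twisted $M$-cycles are conjugate. The binary choice is reversed by $s_\zeta$ in $E_7$, and by the square of the shift in $E_8$.

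The pattern in Lemma 4.2 is generating and $2$-balanced. It is not affine, since $10>r+1$. The preceding argument therefore shows that $\pm\Psi_r$ is one of these sets. Thus $\Gamma$ is sporadic. ∎

Together with Lemma 3.4, this proves $(3)\Leftrightarrow(4)$ in Theorem 3.6.

## 5. Uncontrollability via Positivity

Given a balanced family $\{u_\mu\}$ in $V_k$, let $\varphi_\nu$ be the functional that equals $1$ on $u_\nu$ and vanishes on all other weight spaces. We aim to prove that

$$\varphi_\nu(gu_\mu)\ge0\qquad\text{for all }g\in S(\mathfrak h\cup\Gamma)\text{ and }\mu,\nu\in W\omega_k.\tag{5.1}$$

This implies $S(\mathfrak h\cup\Gamma)\ne G$. Indeed, the inequality fails for $g=\exp(-e)$ when $e\in\Gamma$, $(\mu,\alpha(e))=-1$ and $\nu=\mu+\alpha(e)$.

For minuscule patterns, (5.1) is immediate. In the other cases, trajectories pass through weight spaces that the digraph does not see.

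### 5.1. Affine Patterns

**Proposition 5.1.** *Every affine pattern satisfies (5.1) for some $k$.*

*Proof.* After conjugating and enlarging the pattern, we may assume that $\Gamma=\{e_i,e_i^*:0\le i\le r\}$ with $\alpha(e_i)=\alpha_i$. By Lemma 4.1, it is $k$-balanced for some $k$. For $t>0$, write $x_i(t)=\exp(te_i)$ and $y_i(t)=\exp(te_i^*)$. We use three rules. Apart from the commutation for $i\ne j$, they are computations in $\mathrm{SL}(2,\mathbb R)$, with the signs in (b) and (c) fixed by balance.

(a) The letters $x_i$ and $y_j$ commute for $i\ne j$. The letters $x_i$ and $y_i$ can be interchanged, in either order, by changing their positive parameters and inserting a factor from $T$. Such a factor can be moved to the right end of a word, where it rescales $u_\mu$ positively.

(b) The vector $u_\mu$ is fixed by $x_i(t)$ if $(\mu,\alpha_i)\ge0$, and by $y_i(t)$ if $(\mu,\alpha_i)\le0$. If $(\mu,\alpha_i)<0$, then $x_i(t)u_\mu$ is a positive multiple of $y_i(1/t)u_{s_i\mu}$.

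(c) If $(\nu,\alpha_i)\ge0$, then $\varphi_\nu\circ y_i(t)=\varphi_\nu$. Otherwise, $\varphi_\nu\circ y_i(t)$ is a positive multiple of $\varphi_{s_i\nu}\circ x_i(1/t)$.

Suppose that $\varphi_\nu(gu_\mu)<0$, where the word $g$ has the fewest letters among all counterexamples. This word is nonempty. By moving letters $y_i$ to the right and applying (b), we may assume that it contains only letters $x_i$.

Let $x_i(t)$ be its rightmost letter. Then $(\mu,\alpha_i)\le-2$. Otherwise, $x_i(t)u_\mu$ would be a nonnegative combination of $u_\mu$ and $u_{s_i\mu}$, giving a shorter counterexample.

Now turn this letter into $y_i$ by (b), move it to the left end by (a), and apply (c). By minimality, the letter does not disappear. We obtain another minimal counterexample with only letters $x_j$, in which $\mu$ has been replaced by $s_i\mu$.

Repeating this step yields an infinite sequence $i_1,i_2,\dots$ whose roots $\gamma_j$, defined in Section 2.2, all satisfy $(\mu,\gamma_j)\le-2$. Take $z$ with all $a_i(z)>0$. By (2.2), $(\mu,z_j)\to\infty$.

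On the other hand, (2.3) shows that $(\gamma,z_j)$ stays bounded for each root $\gamma$ with $(\mu,\gamma)=1$. Such roots exist, and their sum is fixed by the stabilizer of $\mu$ in $W$. Since $\mu$ is conjugate to a fundamental weight, this sum is a positive multiple of $\mu$. Hence $(\mu,z_j)$ is bounded, a contradiction. ∎

### 5.2. Sporadic Patterns

**Proposition 5.2.** *In types $E_6$ and $E_7$, every $2$-balanced pattern satisfies (5.1) with $k=2$.*

*Proof.* Call the nonextremal weights of $V_2$ *inner*. In $E_6$, where $V_2$ is the adjoint module, the only inner weight is $0$. In $E_7$, where $\dim V_2=912$, the inner weights form $W\omega_7$. In both cases, for every extremal $\mu$, inner $\lambda$ and root $\alpha$,

$$|(\mu,\alpha)|\le2,\qquad|(\lambda,\alpha)|\le1,\qquad(\mu,\mu)=(\lambda,\lambda)+2.$$

The roots orthogonal to $\lambda$ form a system $\Phi_\lambda$ of type $E_6$, and $F_\lambda=\lambda+\Phi_\lambda$ consists of extremal weights.

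Call $f\in\mathcal B$ *$\lambda$-admissible* if its root $\gamma$ lies in $\Phi_\lambda$ and $\iota_f$ preserves $\{[u_\mu]:\mu\in F_\lambda\}$. For such $f$, put $v_{\lambda,f}=fu_{\lambda-\gamma}$. Then $f^*$ is also $\lambda$-admissible. Moreover, $v_{\lambda,f^*}$ is a positive multiple of $v_{\lambda,f}$, because $f^*f^2u_{\lambda-\gamma}=2fu_{\lambda-\gamma}$.

Let $K$ be the convex cone spanned by all $u_\mu$ and all $v_{\lambda,f}$. It is $T$-invariant, and every $\varphi_\nu$ is nonnegative on it. So it suffices to show that $eK\subseteq K$ for each $e\in\Gamma$. Let $\alpha=\alpha(e)$.

The vector $eu_\mu$ is zero, a positive multiple of $u_{\mu+\alpha}$, or $v_{\mu+\alpha,e}$, according as $(\mu,\alpha)$ is nonnegative, $-1$ or $-2$. For $ev_{\lambda,f}$, there are three cases.

*Case $(\lambda,\alpha)=1$.* The vector $\lambda+\alpha$ is too long to be a weight, so $ev_{\lambda,f}=0$.

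*Case $(\lambda,\alpha)=0$.* Replacing $f$ by $f^*$ if necessary, assume that $(\alpha,\gamma)\ge0$. Then $ev_{\lambda,f}=feu_{\lambda-\gamma}$.

- If $(\alpha,\gamma)=0$, this vector is zero.
- If $(\alpha,\gamma)=1$, then $eu_{\lambda-\gamma}$ is a positive multiple of $u_{\lambda+\alpha-\gamma}$. By admissibility, $f$ sends it to a positive multiple of $u_{\lambda+\alpha}$.
- If $\alpha=\gamma$, then $e=f$, since both are $\lambda$-admissible and $F_\lambda$ contains a weight $\mu$ with $(\mu,\alpha)=-1$. We again obtain a positive multiple of $u_{\lambda+\alpha}$.

*Case $(\lambda,\alpha)=-1$.* Every $\mu\in F_\lambda$ has $(\mu,\alpha)\le0$, so (3.1) gives $[n_eu_\mu]=[u_{s_\alpha\mu}]$. Hence $f'=\mathrm{Ad}(n_e)f$ is $(\lambda+\alpha)$-admissible, and $n_ev_{\lambda,f}$ is a positive multiple of $v_{\lambda+\alpha,f'}$. The $\alpha$-string through $\lambda$ is $\{\lambda,\lambda+\alpha\}$, so $n_e$ agrees with $e$ on the weight space of $\lambda$. Thus $ev_{\lambda,f}\in K$. ∎

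*Completion of the proof of Theorem 3.6.* Assume (1). By Lemma 3.1, $\Gamma$ is generating and $S(\mathfrak h\cup\Gamma)=G$. So (5.1) fails for every $k$. Hence $\Gamma$ is not minuscule, not affine, and not sporadic of type $E_6$ or $E_7$. Unless it is sporadic of type $E_8$, statement (4) follows. ∎

**Example 5.3** (The Petersen drift). In type $E_6$, let $A$ be any positive combination of the twenty root vectors given by Lemma 4.2, and let the controls span $\mathfrak h$. The system satisfies the LARC, but it is not controllable. Its pattern is not affine. Nor is it minuscule: both $27$-dimensional modules have a weight with the forbidden list $(1,0,0,0,0)$ on the frame of a twisted pentagon. Thus the sporadic family cannot be omitted from Theorem 3.6.

### 5.3. Permutation Cycles and Single-Input Systems

For a matrix $A=(a_{ij})$ and a cycle $\sigma\in S_n$ of length at least $2$, let $a(\sigma)$ be the product of the entries $a_{\sigma(i),i}$ over the indices moved by $\sigma$. Call distinct indices $i,j$ *neighbors* if $a_{ij}\ne0$ or $a_{ji}\ne0$.

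**Corollary 5.4.** *Let $n\ge3$ and $A\in\mathfrak{sl}(n,\mathbb R)$, and let $B_1,\dots,B_d$ span the traceless diagonal matrices. The system (2.1) is controllable on $\mathrm{SL}(n,\mathbb R)$ if and only if the digraph of $A$ is strongly connected and at least one of the following holds.*

1. *$a_{ij}a_{ji}<0$ for some $i\ne j$.*
2. *Some index has at least three neighbors, and there are cycles $\sigma,\sigma'$ with $a(\sigma)<0$ and $\mathrm{sgn}(\sigma')\,a(\sigma')>0$.*

*Proof.* The pattern is generating exactly when the digraph of $A$ is strongly connected, which we now assume. Condition (1) says that the pattern is incoherent, and then it is $k$-balanced for no $k$.

Suppose that it is coherent. If every index has at most two neighbors, the underlying graph is a path or a cycle, and the pattern is affine. Otherwise, three edges at one index give a twisted triangle. For $2\le k\le n-2$, a $k$-tuple containing exactly two of the four indices involved has list $(1,0,0)$. By Lemma 4.4, only $k=1$ and $k=n-1$ remain.

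By strong connectivity, $1$-balance means that $a(\sigma)\ge0$ for every cycle $\sigma$. Since $A$ acts on $V_{n-1}$ as $-A^{\intercal}$, $(n-1)$-balance means that $\mathrm{sgn}(\sigma)a(\sigma)\le0$ for every cycle $\sigma$. Now apply Lemma 3.4 and Theorem 3.6. ∎

**Corollary 5.5.** *Let $\Gamma$ be a pattern that is not sporadic of type $E_8$. Let $B\in\mathfrak h$ be such that the numbers $b_e=\alpha(e)(B)$, $e\in\Gamma$, are distinct. Then $\dot X=(A+uB)X$ is controllable for some $A=\sum_{e\in\Gamma}c_e\,e$ with all $c_e>0$ if and only if all the digraphs $\mathcal G_k(\Gamma)$ are strongly connected.*

*Proof.* (Necessity): Adding controls that span $\mathfrak h$ preserves both controllability and the pattern. Then Theorem 3.6 applies.

(Sufficiency): Let $A_N=\sum_{e\in\Gamma}\exp(-Nb_e^2)\,e$. For $f\in\Gamma$, the element

$$Y_f=\exp(-Nb_f^2)\exp(2Nb_f\,\mathrm{ad}\,B)A_N=\sum_{e\in\Gamma}\exp\big(-N(b_e-b_f)^2\big)\,e$$

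lies in $\mathrm{Lie}\{A_N,B\}$ and in the cone $L$ of the system with drift $A_N$. It tends to $f$ as $N\to\infty$. Since $S(\Gamma)=G$, Theorem 2.1(3) gives $S(\{Y_f:f\in\Gamma\})=G$ for large $N$. The system is then controllable by Theorem 2.1(1). ∎

## 6. Summary

For bilinear systems on split simply laced groups whose controls generate a split Cartan subalgebra, we represented signed root vectors by permutations of double covers of Weyl orbits. Strong connectivity of the resulting digraphs characterizes controllability for every drift in types $A_r$ ($r\ge2$), $D_r$, $E_6$ and $E_7$. In these types, the gap between the LARC and controllability consists exactly of the minuscule, affine and sporadic patterns.

In type $E_8$, the characterization is proved for all patterns except the sporadic ones. These fail the digraph test, and we have not determined whether they are controllable. Root systems with two root lengths are not treated, because the limit used in Lemma 3.1(2) does not isolate short roots.

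## Appendix A. Weights in Type $E$

Table 1 gives the list $(|(\mu,\xi_1)|,\dots,|(\mu,\xi_M)|)$, up to order, for one weight $\mu$ in each nonminuscule orbit $W\omega_k$. Exponents denote repetitions. In the coordinates of [2, Plates V–VII], each such $\mu$ is $\omega_k$ itself, a root, or $s_\beta\omega_k$ for a root $\beta$ with half-integer coordinates. The one exception is $k=1$ in $E_8$, where the orbit consists of all lattice vectors of squared length $4$.

**Table 1.**

| Type | $k$ | List |
|---|---|---|
| $E_6$ | $2$ | $(1^2,0^3)$ |
| $E_6$ | $3,4,5$ | $(1^3,0^2)$ |
| $E_7$ | $2$ | $(1^3,0^3)$ |
| $E_7$ | $1,6$ | $(1^2,0^4)$ |
| $E_7$ | $3,4$ | $(1^4,0^2)$ |
| $E_7$ | $5$ | $((3/2)^2,(1/2)^4)$ |
| $E_8$ | $2$ | $(2,1^4,0^3)$ |
| $E_8$ | $1$ | $(1^4,0^4)$ |
| $E_8$ | $3$ | $(2^2,1^6)$ |
| $E_8$ | $4$ | $(5,1^5,0^2)$ |
| $E_8$ | $5$ | $(7/2,(3/2)^3,(1/2)^4)$ |
| $E_8$ | $6$ | $(3,1^3,0^4)$ |
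| $E_8$ | $7$ | $((3/2)^2,(1/2)^6)$ |
| $E_8$ | $8$ | $(1^2,0^6)$ |

Next, let $\Delta$ be obtained by deleting node $i$. The projection of $\mu\in W\omega_2$ to the span of $\Delta$ has squared length

$$(\omega_2,\omega_2)-\frac{(\mu,\omega_i)^2}{(\omega_i,\omega_i)}.$$

Here $(\mu,\omega_i)\in(\omega_2,\omega_i)+\mathbb Z$ and $|(\mu,\omega_i)|\le(\omega_2,\omega_i)$. Table 2 lists the resulting squared lengths and all dominant weights of $\Delta$ having them, in the numbering of $\Delta$. In each row, the odd coefficients occur in a single color class. When $\Delta$ is the whole diagram, the only highest weight is $\omega_2$.

**Table 2.**

| Type | $i$ | $\Delta$ | Squared lengths | Dominant weights |
|---|---|---|---|---|
| $E_6$ | $1$ or $6$ | $D_5$ | $5/4,\ 2$ | $\omega_4,\ \omega_5,\ \omega_2$ |
| $E_6$ | $2$ | $A_5$ | $0,\ 3/2,\ 2$ | $0,\ \omega_3,\ \omega_1+\omega_5$ |
| $E_7$ | $7$ | $E_6$ | $2,\ 10/3$ | $\omega_2,\ \omega_3,\ \omega_5$ |
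| $E_7$ | $1$ | $D_6$ | $3/2,\ 3,\ 7/2$ | $\omega_5,\ \omega_6,\ \omega_3,\ \omega_1+\omega_5,\ \omega_1+\omega_6$ |
| $E_8$ | $8$ | $E_7$ | $7/2,\ 6,\ 15/2,\ 8$ | $\omega_2,\ \omega_3,\ 2\omega_7,\ \omega_5,\ 2\omega_1,\ \omega_2+\omega_7$ |
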